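Claude

*Autonomous unpublished manuscript*

RANDOM MIXED FORMS OF A FIXED GENERIC LINEAR PROGRAMMING TABLEAU

**1. Introduction.** Let $A=(a_{ij})$, $0\le i\le m$, $0\le j\le n$, be a real matrix, and put $N=m+n$. To each partition $K=(K_0,K_1,K_2)$ of $\{1,\dots,N\}$ Rockafellar [12] attaches two dual programs, which we call a *mixed form* of $A$.

Problem I: Minimize $\bar x=a_{00}+\sum_i x_ia_{i0}$ subject to

$$x_{m+j}=a_{0j}+\sum_i x_ia_{ij}\quad(1\le j\le n),\qquad x_k\ge0\ \text{ on } K_0,\qquad x_k=0\ \text{ on } K_1 .$$

Problem II: Maximize $\bar y=a_{00}-\sum_j a_{0j}y_{m+j}$ subject to

$$y_i=a_{i0}-\sum_j a_{ij}y_{m+j}\quad(1\le i\le m),\qquad y_k\ge0\ \text{ on } K_0,\qquad y_k=0\ \text{ on } K_2 .$$

The form is *solvable* if both problems are consistent, in which case both have solutions. Phase 0 of the algorithm in [12] eliminates the equations and the unrestricted variables, leaving a smaller pair of programs in the variables of $K_0$. One matrix thus carries $3^N$ problems. We ask what Phase 0 typically leaves when the matrix is held fixed and only the partition is drawn at random.

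It turns out that, when $K_0$ is small, the reduced problem behaves as if the direction of each inequality had been decided by a fair coin. The only assumption on the entries is that $A$ is *generic*, meaning that every square submatrix is nonsingular.

To be precise, put $\nu=\min(m,n)$ and assume throughout that $\nu\ge4$. For $1\le p\le m$ and $1\le q\le n$, a partition has *size* $(p,q)$ if

$$|K_1|=m-p,\qquad |K_2|=n-q,\qquad |K_0|=s=p+q .$$

(For generic $A$ all other partitions are settled by elimination alone.) Given a permutation $\pi$ of $\{1,\dots,N\}$, let $A(\pi)$ be Tucker's combinatorially equivalent tableau [16], which expresses $\bar x,x_{\pi(m+1)},\dots,x_{\pi(N)}$ in terms of $x_{\pi(1)},\dots,x_{\pi(m)}$. For generic $A$ it always exists and is reached in at most $\nu$ pivots. Choose $\pi$ uniformly at random and set

$$K_1=\{\pi(p+1),\dots,\pi(m)\},\qquad K_2=\{\pi(m+q+1),\dots,\pi(N)\}.$$

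Then $K$ is uniform among the partitions of size $(p,q)$. The *reduced tableau* $R$ consists of rows $0,\dots,p$ and columns $0,\dots,q$ of $A(\pi)$.

The *pattern* of $R$ is the list of the signs of all its minors. It determines the sign of every entry in every tableau obtainable from $R$ by pivoting. To *reverse* one of the $s$ inequalities is to multiply its row or column by $-1$. Let $R'$ come from $R$ by reversing each inequality independently with probability $1/2$.

THEOREM 1. *For every generic $A$, the total variation distance between the distributions of the patterns of $R$ and $R'$ is at most*

$$s\,2^{ps/2-1}\Big(\frac1{m-p+1}+\frac1{n-q+1}\Big)^{1/2}.$$

For fixed $p$ and $q$ this tends to zero as $\nu\to\infty$, uniformly in $A$.

Distributions unchanged by reversals make up the *sign-invariant model* of linear programming, studied by Adler and Berenguer [1] and May and Smith [10] and going back to Wendel [18]. In that model I is consistent with probability

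$$\Phi_s(p)=2^{-s}\sum_{i\le p}\binom si .$$

Adler, Karp and Shamir [2], Adler and Megiddo [3] and Todd [15] showed that a lexicographic simplex method then needs $O(\min(p,q)^2)$ pivots on average. In these papers the symmetry is a hypothesis on the data. The analyses of Borgwardt [5] and of Spielman and Teng [13] likewise require random coefficients, while Kalai's randomized rule [7] accepts arbitrary coefficients but has a subexponential bound.

Theorem 1 is informative only while $ps$ is at most of order $\log\nu$. Nevertheless the two main conclusions of the sign-invariant theory persist up to powers of $\nu$.

THEOREM 2. *Let $A$ be generic and $\mu=\min(p,q)$. The expected number of pivots made on $R$ by the lexicographic method of §3 is at most*

$$8(\mu+1)(\mu+2)\exp\big(5(p^2+q^2)/\nu\big).$$

*In particular it is $O(\mu^2)$ when $s=O(\sqrt\nu)$.*

Write $P_{\rm I}$, $P_{\rm II}$ and $P_*$ for the probabilities that I is consistent, that II is consistent, and that the form is solvable.

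THEOREM 3. (a) *If $\nu\to\infty$ and $s=o(\nu^{2/3})$, then, uniformly over generic $A$,*

$$P_{\rm I}=\Phi_s(p)+o(1),\qquad P_{\rm II}=\Phi_s(q)+o(1),\qquad P_*=2^{-s}\binom sp+o(1).$$

(b) *The exponent $2/3$ is best possible. If $p=q$ and $s/m^{2/3}\to\infty$, there are generic matrices with $P_{\rm I}\to1$, although $\Phi_s(p)\to1/2$. If also $s/n^{2/3}\to\infty$, they can be chosen with $P_*\to1$.*

When $s$ is proportional to $N$ the entries matter, and we determine how much they can achieve.

THEOREM 4. (a) *Let $N\to\infty$, and let $p/N$, $q/N$, $(m-p)/N$, $(n-q)/N$ have positive limits. Let $\kappa$ be the larger of the limits of*

$$m\Big(\frac1p-\frac1q\Big)\qquad\text{and}\qquad n\Big(\frac1q-\frac1p\Big).$$

*If $\kappa<2$, there are generic matrices with $P_*\to1$. If $\kappa>2$, then $P_*\to0$ for all generic matrices.*

(b) *Let $N\to\infty$ and $m/n\to r$. If $4/5<r<5/4$, there are generic matrices with $(1-o(1))3^N$ solvable mixed forms. If $r<4/5$ or $r>5/4$, generic matrices have only $o(3^N)$.*

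The boundary cases of Theorem 4 are not decided here.

The closest earlier work on a fixed matrix is enumerative. Lawrence [8] counts the tableaux of a generic program by their numbers of negative marginal entries and proves a symmetry of these counts. Streltsova and Wagner [14] determine all linear relations among the related face numbers of levels in an arrangement. Wagner and Welzl [17] connect the Upper Bound Theorem with a one-sided form of Wendel's formula for independent random points, and Leroux [9] applies it after projecting along random vertices. Inequality (6) below is a finite version of their argument. Theorem 1 differs from these results in treating every event defined by the pattern, and it is proved by other means.

**2. Representations chosen at random.** We begin with Theorem 1. For a set $Z$ of integers and $a\notin Z$, let $\epsilon(Z,a)=(-1)^{|\{z\in Z:\,z>a\}|}$. The following lemma is the familiar fact that the combinatorial Laplacian of a simplex is scalar.

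LEMMA 1. *If $\varphi$ is a real function on the $(r+1)$-subsets of a set of $M$ integers, then*

$$\sum_{|Z|=r}\Big(\sum_{a\notin Z}\epsilon(Z,a)\varphi(Z\cup a)\Big)^2\le M\sum_{|B|=r+1}\varphi(B)^2 .$$

*Proof.* Add $\sum_{|C|=r+2}\big(\sum_{a\in C}\epsilon(C\setminus a,a)\varphi(C\setminus a)\big)^2$ to the left side and expand. Each $\varphi(B)^2$ occurs $(r+1)+(M-r-1)=M$ times. The cross terms cancel, because $\epsilon(Z\cup a,b)\,\epsilon(Z\cup b,a)=-\epsilon(Z,a)\,\epsilon(Z,b)$. ∎

*Proof of Theorem 1.* Replace the constant 1 in Problem I by a variable $x_0$. Then $x_0,x_1,\dots,x_N,\bar x$ are linear forms $v_0,v_1,\dots,v_N,v_\infty$ on $\mathbb R^{m+1}$, any $m+1$ of which are independent. Write $e_1,\dots,e_s$ for $\pi(1),\dots,\pi(p),\pi(m+1),\dots,\pi(m+q)$, and let $Z$ be $K_1$ in increasing order.

On the subspace where the forms $v_Z$ vanish, the forms indexed by the list $(0,e_1,\dots,e_p,\infty,e_{p+1},\dots,e_s)$ are the columns of $[\,I\mid R\,]$. So the pattern of $R$ is determined by the signs of $\det(v_Z,v_J)$, where $J$ runs over the choices of $p+1$ positions in this list. These signs matter only up to a common factor. Reversing $e_t$ negates exactly those whose $J$ includes $e_t$.

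Fix $t$ and condition on all $e_u$ with $u\ne t$. Put $r=m-p$ and $h=n-q+1$. There remain $M=r+h$ indices. Among them $Z$ is a uniform $r$-subset, and $a=e_t$ is uniform among the other $h$. The signs not involving $e_t$ depend on $Z$ alone. Up to fixed factors, the others form the vector

$$\tau(Z,a)=\big(\operatorname{sign}\det(v_Z,v_a,v_J)\big)_J ,$$

where $J$ now runs over the choices of $p$ of the other $s+1$ positions. Sorting $a$ into $Z$ shows that $\tau(Z,a)=\epsilon(Z,a)\,\theta(Z\cup a)$, where the sign vector $\theta$ depends only on the set $Z\cup a$.

For a sign vector $\gamma$ let

$$d_\gamma(Z)=\Pr(\tau=\gamma\mid Z)-\Pr(\tau=-\gamma\mid Z).$$

Let $\varphi_\gamma(B)$ be $1$ if $\theta(B)=\gamma$, $-1$ if $\theta(B)=-\gamma$, and $0$ otherwise. Then $h\,d_\gamma(Z)=\sum_a\epsilon(Z,a)\varphi_\gamma(Z\cup a)$ and $\sum_\gamma\varphi_\gamma(B)^2=2$. By Lemma 1,

$$E\sum_\gamma d_\gamma(Z)^2\le\frac{2M\binom M{r+1}}{h^2\binom Mr}=\frac{2M}{h(r+1)}\le2\eta,\qquad \eta=\frac1{r+1}+\frac1h. \tag{1}$$

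For fixed $Z$, the vectors $\pm\tau(Z,a)$ label regions of an arrangement of $H=\binom{s+1}p\le2^s$ hyperplanes through the origin in the $(p+1)$-dimensional space of forms modulo $v_Z$. There are at most $2\sum_{i\le p}\binom{H-1}i\le2H^p\le2^{ps+1}$ regions, so at most that many $d_\gamma(Z)$ are nonzero. By (1) and the Schwarz inequality, reversing $e_t$ moves the distribution of the pattern by at most

$$\tfrac12E\sum_\gamma|d_\gamma(Z)|\le2^{ps/2}\sqrt\eta .$$

Reversals permute the patterns, so $k$ reversals move it by at most $k$ times this amount. The mean of $k$ is $s/2$. ∎

For the other theorems we use subspaces. The equations of I and II define affine spaces $X^0+L$ and $Y^0+L^\perp$ in $\mathbb R^N$, where $\dim L=m$. The linear part of $\bar x$ on $L$ is the scalar product with $Y^0$. Put

$$L_{\rm I}=L+\mathbb RX^0,\qquad L_{\rm II}=L^\perp+\mathbb RY^0 .$$

Call a subspace of dimension $d+1$ *generic* if any $d+1$ coordinates are independent on it. Its nonzero vectors then have at most $d$ zeros. If $A$ is generic, so are $L$, $L^\perp$, $L_{\rm I}$ and $L_{\rm II}$, of dimensions $m$, $n$, $m+1$ and $n+1$.

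Let $W$ be generic of dimension $d+1\ge3$, and let $T$ be a set of more than $d$ indices. The cone $\{w\in W: w_k\ge0\text{ on }T\}$ is either $\{0\}$ or the cone over a simple $d$-polytope with at most $|T|$ facets. Its nonzero faces of codimension $k$ correspond to the $k$-subsets of $T$ on which some nonzero member of the cone vanishes.

McMullen's Upper Bound Theorem [11] says that, for each $k$, the number of these faces is greatest when the polytope is dual to a cyclic polytope with $|T|$ vertices. That is the case when $W$ consists of the vectors $(f(1),\dots,f(N))$ with $f$ a polynomial of degree at most $d$. In particular, if $|T|=d+l$, the number of extreme rays is at most

$$\binom{\lfloor d/2\rfloor+l}{l}+\binom{\lceil d/2\rceil-1+l}{l}\le2\binom{\lfloor d/2\rfloor+l}{l}. \tag{2}$$

LEMMA 2. *Let $W$ be generic of dimension $d+1\ge3$. Choose disjoint index sets $S$ and $U$ of sizes $d$ and $u\ge1$ uniformly at random, and let $w\in W$ be nonzero and vanish on $S$. For $0\le k\le u$, let $\alpha$ be the proportion of $k$-subsets of $U$ on which $w$ has constant sign. Then*

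$$E\alpha^2\le4^{1-k}\exp(3k^2/d+2k^2/u).$$

*Proof.* We may assume $k\ge1$. Multiply $w$ by a random sign, and let $\xi$ be the proportion of $U$ on which it is positive. Since $\alpha\le\xi^k+(1-\xi)^k$, we have $E\alpha^2\le4E\xi^{2k}$. Here $E\xi^{2k}$ is the probability that $w$ is positive at $2k$ indices drawn from $U$ with replacement.

Condition on there being $l$ distinct draws, and on their union $T$ with $S$. Then $S$ is uniform among the $d$-subsets of $T$. By (2), and allowing for the random sign, the conditional probability is at most

$$\binom{\lfloor d/2\rfloor+l}{l}\Big/\binom{d+l}{l}\le2^{-l}\prod_{i=1}^l\Big(1+\frac id\Big)\le2^{-l}e^{3k^2/d}.$$

Draw number $i+1$ is a repetition with conditional probability at most $i/u$. Hence $E\,2^{2k-l}\le\prod_{i<2k}(1+i/u)\le e^{2k^2/u}$. ∎

**3. Statement of algorithm.** The procedure is the lexicographic constraint-by-constraint method of [2], written for the reduced tableau. In this section and the next, $z_k$ denotes $x_{e_k}$. The rows of $R$ thus belong to $z_1,\dots,z_p$, and its columns to $z_{p+1},\dots,z_s$.

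At any moment let $D\subset\{1,\dots,s\}$ be the set of row labels. The *current point* is obtained by setting $z_h=0$ for $h\in D$. For $h\in D$, let $\ell_h\in\mathbb R^p$ be the coefficient of $z_h$ when the vector $(z_1,\dots,z_p)$ is expressed in the row variables.

There are stages $j=p,\dots,s$. The *target* $t$ of stage $j$ is $z_{j+1}$ if $j<s$, and $-\bar x$ if $j=s$. The coefficient of $z_h$ in $t$ is written $t_h$. Begin with $j=p$.

Step 1. If $j<s$ and $z_{j+1}\ge0$ at the current point, increase $j$ by one and repeat this step. Otherwise go to Step 2.

Step 2. If no $t_h$ is positive, stop: I is inconsistent if $j<s$, and the current tableau exhibits solutions of I and II if $j=s$. Otherwise, among the rows with $t_h>0$, take the row $h_0$ for which $\ell_h/t_h$ is lexicographically least, and go to Step 3.

Step 3. Increase $z_{h_0}$, holding the other row variables at zero, until a column variable $z_k$ with $k\le\min(j+1,s)$ becomes zero. Pivot on that row and column and return to Step 1. If no such variable becomes zero, stop: II is inconsistent.

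Remark 1. By genericity there are no ties in Steps 2 and 3, and every step has positive length.

Remark 2. Theorem 2 counts the pivots made in Step 3. The elimination leading to $R$ takes at most $\nu$ more.

Remark 3. Phases 1 and 2 of [12] select pivots by comparing magnitudes, which the pattern does not record. No bound is claimed for that rule.

**4. Justification of the algorithm and of its bound.** During stage $j$ we have $D\subset\{1,\dots,j\}$, and $z_1,\dots,z_j$ are nonnegative at the current point. Each pivot increases $t$, so no set $D$ recurs within a stage.

A stop in Step 2 shows that the current point maximizes $t$ subject to $z_h\ge0$ for $h\in D$. If $j<s$ this maximum is negative. If $j=s$ both margins of the tableau are nonnegative. A stop in Step 3 is possible only when $j=s$, since otherwise $z_{j+1}$ rises to zero, and it shows that $\bar x$ is unbounded below. The terminal statements are therefore correct.

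Write $\succeq$ for the lexicographic order. We claim that there is always a vector $\lambda\succeq0$ in $\mathbb R^p$ with

$$\ell_h-t_h\lambda\succeq0\qquad(h\in D), \tag{3}$$

and that $\lambda=0$ will do at the start of each stage. This holds initially, when the $\ell_h$ are unit vectors.

Given (3), the vector $\lambda'=\ell_{h_0}/t_{h_0}$ satisfies $\lambda'\succeq\lambda$. It also satisfies (3): for $t_h>0$ by the choice of $h_0$, and for $t_h\le0$ because $\lambda'\succeq\lambda$. Hence, with $F=D\setminus h_0$,

$$(z_1,\dots,z_p)=\text{const}+t\lambda'+\sum_{h\in F}z_hg_h,\qquad g_h\succeq0. \tag{4}$$

The members of $F$ remain rows after the pivot, so (4) shows that (3) still holds with $\lambda'$. If the new row variable is $z_{j+1}=t$, the new vectors $\ell_h$ are $\lambda'$ and the $g_h$, and the next stage can start with $\lambda=0$. This proves the claim.

*Proof of Theorem 2.* Label each pivot by its triple $(j,F,h_0)$. No label is used twice. For a given label let $i\le p$ be the least positive integer not in $F$, and put

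$$F'=\{h\in F:h>i\},\qquad G=\{1,\dots,j\}\setminus(F\cup\{h_0,i\}),\qquad a=p-i,\qquad b=j-p .$$

Then $|F'|=a$ and $b-1\le|G|\le b$. If the label is used, two things must happen.

(A) The variables $z_k$, $k\in G$, have a common sign at the point where $z_h=0$ for $h\in F\cup h_0$.

(B) When $z_i$ is expressed in terms of $t$ and the $z_h$, $h\in F$, the coefficients of the $z_h$ with $h\in F'$ have a common sign.

Statement (A) follows from the feasibility of the current point. For (B), observe that $t$ and the $z_h$, $h\in F$, are affine coordinates, and that $z_1,\dots,z_{i-1}$ are among them. So for $h\in F'$ the first $i-1$ components of $g_h$ in (4) vanish. The $i$th component is then nonnegative, and it is nonzero by genericity.

Up to here we have followed the scheme of [2], where the probability of such sign conditions is supplied by the assumed symmetry. We obtain it instead from Lemma 2.

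Fix the label. Condition on the set $Z=K_1\cup\{e_h:h\in F\}$, which has $m-1$ elements, and on the indices $e_{h_0}$, $e_i$ and, if $j<s$, $e_{j+1}$. Let $U$ be the set of all the other indices, so that $|U|\ge n-2$. Under this conditioning $\{e_k:k\in G\}$ is a uniform subset of $U$ of its size, $\{e_h:h\in F'\}$ is a uniform subset of $Z$ of its size, and the two are independent.

The point in (A) is now fixed: it is a nonzero vector of $L_{\rm I}$ vanishing on $Z\cup e_{h_0}$. The relation in (B), with the terms in $x_k$, $k\in K_1$, restored, is fixed as well. If $j<s$, its coefficients form a vector of $L^\perp$ with support $Z\cup\{e_i,e_{j+1}\}$. If $j=s$, its coefficients other than that of $t$ form a vector of $L_{\rm II}$ with support $Z\cup e_i$. Thus (A) and (B) are conditionally independent. Call their conditional probabilities $\alpha$ and $\beta$.

Each of $\alpha$ and $\beta$ is distributed as in Lemma 2. For $\alpha$ we have $d=m$ and $u\ge n-2$. For $\beta$ we have $d\in\{n-1,n\}$ and $u=m-1$, with $Z$ in the role of $U$. All these numbers are at least $\nu/2$. The probability that the label is used is therefore at most

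$$E\alpha\beta\le(E\alpha^2\,E\beta^2)^{1/2}\le8\cdot2^{-a-b}\exp\big(5(p^2+q^2)/\nu\big). \tag{5}$$

For given $a$ and $b$ there are $\binom{a+b}a$ choices of $F'\subset\{i+1,\dots,j\}$ and $b+1$ choices of $h_0$. It remains to bound

$$\sum_{a=0}^{p-1}\sum_{b=0}^{q}(b+1)\binom{a+b}a2^{-a-b}.$$

Extending the sum to all $b\ge0$ gives $\sum_{a<p}2(a+2)=p(p+3)$. Extending it instead to all $a\ge0$ gives $\sum_{b\le q}2(b+1)=(q+1)(q+2)$. So it is at most $(\mu+1)(\mu+2)$. ∎

We do not know whether the exponential factor in Theorem 2 reflects the true behavior of the method.

**5. The probability of consistency.** The members of $K_0$, in their natural order, enclose $s-1$ gaps. For $i=1,2$ let $\omega_i$ be the number of gaps containing an odd number of members of $K_i$, and put $w_i=|K_i|+\omega_i$. Then $w_1$ is the least degree of a nonzero polynomial that vanishes on $K_1$ and is positive on $K_0$, since each odd gap requires one extra root. This is Gale's evenness condition.

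Say that a subspace *meets* $(K_0,K_1)$ if it has a nonzero vector that is nonnegative on $K_0$ and zero on $K_1$. In a generic subspace such a vector can be made positive on $K_0$, because its zero coordinates are independent.

Let $K$ be any random partition whose distribution is invariant under permutations, and condition on $T=K_0\cup K_1$ and on $|K_1|$. The Upper Bound Theorem, as stated in §2, shows that a generic subspace of dimension $d+1\ge3$ meets $(K_0,K_1)$ with probability at most $\Pr(w_1\le d)$. (When $|T|\le d$ both events are certain.)

If I is consistent, then $L_{\rm I}$ meets $(K_0,K_1)$. If it is not, then $L^\perp$ meets $(K_0,K_2)$ by Farkas' lemma. The same holds with the two problems exchanged. Hence, for every generic $A$,

$$\Pr(w_2\ge n)\le P_{\rm I}\le\Pr(w_1\le m),\qquad \Pr(w_1\ge m)\le P_{\rm II}\le\Pr(w_2\le n). \tag{6}$$

The two problems are never both inconsistent. For there would then be nonzero $X\in L$ and $Y\in L^\perp$ with $x_ky_k\ge0$ for all $k$, and hence with $x_ky_k=0$ for all $k$. But $X$ and $Y$ have at most $N-2$ zeros between them. Therefore

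$$P_*=P_{\rm I}+P_{\rm II}-1. \tag{7}$$

Below, $C$ denotes absolute constants.

LEMMA 3. *Let $K$ be uniform among the partitions with $|K_0|=s\ge2$ and $|K_1|=k$.*

(a) *If $k\ge2s+2$ and $k\ge s^{3/2}$, then $\omega_1$ is within $Cs^{3/2}/k$ in total variation of the number of heads in $s-1$ fair tosses.*

(b) *If $N\to\infty$ and $s/N$, $k/N$ have positive limits, then $\omega_1=sk/(2k+s)+o(N)$ in probability.*

*Proof.* The set $K_0$ cuts $K_1$ into $s+1$ possibly empty blocks, and all sequences of block sizes with sum $k$ are equally likely. A given sequence of parities with $j$ odd terms, where $j\le k$ and $j\equiv k\pmod2$, arises in

$$f(j)=\binom{(k-j)/2+s}{s}\quad\text{ways, and}\quad\frac{f(j)}{f(j+2)}=1+\frac{2s}{k-j}.$$

(a) Compare with the uniform distribution on the parity sequences having $j\equiv k$. Under it the $s-1$ inner parities are independent and fair. Let $j_0\equiv k$ be nearest to $(s+1)/2$, and put $g=f(j)/f(j_0)$. Then $|\log g|\le(2s/k)|j-j_0|$. Under the uniform distribution $j-j_0$ has subgaussian tails on the scale $\sqrt s$, so $E|g-1|\le Cs^{3/2}/k$. The true distribution has density $g/Eg$, and $E|g/Eg-1|\le2E|g-1|$.

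(b) The ratio of the probabilities of $j+2$ and of $j$ odd blocks is

$$\frac{(s+1-j)(s-j)}{(j+1)(j+2)}\cdot\frac{k-j}{k-j+2s}.$$

This decreases in $j$. Its limit is a strictly decreasing function of $j/N$, which equals $1$ at the limit of $sk/(N(2k+s))$. So the probabilities fall off geometrically outside any interval of length $\varepsilon N$ centered at $sk/(2k+s)$. Finally $|\omega_1-j|\le2$. ∎

*Proof of Theorem 3(a).* By (6), $\Pr(\omega_2\ge q)\le P_{\rm I}\le\Pr(\omega_1\le p)$. Apply Lemma 3(a) to $\omega_1$ and to $\omega_2$. For large $\nu$ this gives

$$\Phi_{s-1}(p-1)-Cs^{3/2}/\nu\le P_{\rm I}\le\Phi_{s-1}(p)+Cs^{3/2}/\nu .$$

Hence $|P_{\rm I}-\Phi_s(p)|\le C(s^{-1/2}+s^{3/2}/\nu)$, which suffices along any subsequence with $s\to\infty$.

Along a subsequence with $s$ bounded, use Theorem 1. Consistency of I depends only on the pattern, since it means that some tableau equivalent to $R$ has $a_{0j}\ge0$ for all $j\ge1$. The $s$ hyperplanes $x_{e_k}=0$ divide $p$-space into $\sum_{i\le p}\binom si$ regions, so for $R'$ the probability is exactly $\Phi_s(p)$.

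Problem II is treated in the same way, and (7) gives $P_*$. ∎

**6. Matrices with almost all forms solvable.** Call an affine space $X^0+L$ *firm* for $(K_0,K_1)$ if it contains a vector positive on $K_0$ and zero on $K_1$, and if $L$ projects onto $\mathbb R^{K_1}$. Firmness survives small changes in $L$ and $X^0$. Any pair $X^0+L$, $Y^0+L^\perp$ with $\dim L=m$ can be approximated by pairs coming from generic matrices. It is therefore enough to construct pairs that are firm for $(K_0,K_1)$ and $(K_0,K_2)$ respectively, for most $K$. By averaging, the pairs may themselves be random.

We use the following result of Amelunxen, Lotz, McCoy and Tropp [4, Theorem I]. For a closed convex cone $\Gamma\subset\mathbb R^d$ and a standard Gaussian vector $g$, let $\delta(\Gamma)$ be the mean squared length of the projection of $g$ on $\Gamma$. Equivalently,

$$\delta(\Gamma)=E\max_{z\in\Gamma}\big(2\langle g,z\rangle-|z|^2\big).$$

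If $(\delta(\Gamma)-q)/\sqrt d\to\infty$, then a uniformly random subspace of codimension $q$ contains a nonzero vector of $\Gamma$ with probability tending to $1$.

The next lemma is a simple estimate of the kind known for randomly projected simplices [6]. We write $\mathbf 1$ for a vector of ones.

LEMMA 4. *Let $K$ be a given partition of size $(p,q)$, and let $L\subset\mathbb R^N$ be a uniformly random subspace of dimension $m$. If*

$$\frac1{\sqrt s}\Big(\frac{p-q}2+\frac{s^2}{\pi(2m+q-p)}\Big)\to\infty ,$$

*then $\mathbf 1+L$ is firm for $(K_0,K_1)$ with probability tending to $1$.*

*Proof.* The projection onto $\mathbb R^{K_1}$ is almost surely surjective. Put $k=m-p$. If $k=0$ the vector $\mathbf 1$ will do, so let $k\ge1$.

Take $L$ to be the kernel of an $n\times N$ standard Gaussian matrix, and eliminate the unrestricted variables by projecting orthogonally to their $n-q$ columns. What must be solved is $G(x-\mathbf 1)=\sqrt k\,g_0$ with $x>0$, where $[\,G\mid g_0\,]$ is a standard Gaussian $q\times(s+1)$ matrix. Equivalently, the kernel of $[\,G\mid -g_0\,]$ must meet the interior of the simplicial cone

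$$\Gamma=\{(u,c\sqrt k):\ c\ge0,\ u\ge-c\mathbf 1\}\subset\mathbb R^{s+1}.$$

Almost surely the kernel is generic in the coordinates of this cone, so it meets the interior whenever it contains a nonzero vector of $\Gamma$.

For fixed $c\ge0$ use the point with $u_i=\max(g_i,-c)$ in the formula for $\delta$. This gives $\delta(\Gamma)\ge s(1-\psi(c))-kc^2$, where $\psi(c)=E\min(g_1+c,0)^2$. We have $\psi(0)=1/2$, $\psi'(0)=-\sqrt{2/\pi}$, and $\psi''\le1$ on $[0,\infty)$. Thus

$$\delta(\Gamma)\ge\max_{c\ge0}\Big(\frac s2+sc\sqrt{\frac2\pi}-\Big(k+\frac s2\Big)c^2\Big)=\frac s2+\frac{s^2}{\pi(2m+q-p)},$$

and the quoted theorem applies. ∎

*Proof of Theorem 3(b).* Take $L$ at random and $X^0=Y^0=\mathbf 1$. When $p=q$ the quantity in Lemma 4 is $s^{3/2}/(2\pi m)$. For $L^\perp$ and $(K_0,K_2)$ it is $s^{3/2}/(2\pi n)$. ∎

*Proof of Theorem 4.* In both parts $K$ is a random partition, invariant under permutations, with $|K_i|/N\to\alpha_i>0$ in probability. Let $\rho=\lim m/N$, and put

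$$\rho_-=\alpha_1+\frac{\alpha_0\alpha_1}{2\alpha_1+\alpha_0},\qquad\rho_0=\alpha_1+\frac{\alpha_0}2,\qquad\rho_+=1-\alpha_2-\frac{\alpha_0\alpha_2}{2\alpha_2+\alpha_0}.$$

Then $\rho_-<\rho_0<\rho_+$.

In part (b) every $\alpha_i$ is $1/3$, so $\rho_-=4/9$ and $\rho_+=5/9$. In part (a), with $k=m-p$, the inequality $p>sk/(2k+s)$ rearranges to $m(q-p)<2pq$. Thus $\rho-\rho_-$ has the sign of $2-\lim m(1/p-1/q)$, and symmetrically for $\rho_+-\rho$. We must show that $P_*\to0$ when $\rho\notin[\rho_-,\rho_+]$, and that $P_*\to1$ is attainable when $\rho_-<\rho<\rho_+$.

By Lemma 3(b), $w_1/N\to\rho_-$ and $w_2/N\to1-\rho_+$ in probability. The first assertion now follows from (6).

For the second we may assume $\rho\le\rho_0$, by the symmetry between I and II. If $\rho=\rho_0$, then $p-q=o(N)$, and Lemma 4 applies to both $L$ and $L^\perp$. Otherwise write $\rho=(1-\sigma)\rho_-+\sigma\rho_0$ with $0<\sigma<1$. Divide the indices into blocks $E_1$ and $E_2$ with $|E_2|=\lfloor\sigma N\rfloor$. Put $d_1=\lfloor\rho_-|E_1|\rfloor$ and $d_2=m-d_1$, so that $d_2/|E_2|\to\rho_0$. Within a block, $K_i$ will mean the part of $K_i$ lying in that block. These parts have the same limiting densities $\alpha_i$.

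By Lemma 3(b) there are integers $j=o(N)$ such that the number $w_1$ computed on $E_1$ satisfies $|w_1-d_1|<j$ with probability tending to $1$. Let $W^-\subset W^+\subset\mathbb R^{E_1}$ be the spaces of polynomials of degree less than $d_1-j$ and less than $d_1+j$. On this event $W^+$ is firm for $(K_0,K_1)$, while $W^-$ does not meet $(K_0,K_1)$. Taking dual cones in the last statement gives

$$(W^-)^\perp+\{y:\ y\ge0\text{ on }K_0,\ y=0\text{ on }K_2\}=\mathbb R^{E_1}.$$

So $(W^-)^\perp$ projects onto $\mathbb R^{K_2}$. Decomposing the negative of the indicator of $K_0$ shows that it also has a vector positive on $K_0$ and zero on $K_2$. It is thus firm for $(K_0,K_2)$.

On $E_2$ take a uniformly random pair of subspaces $V^-\subset V^+$ of dimensions $d_2-j$ and $d_2+j$. Both dimensions are $\rho_0|E_2|+o(N)$. By Lemma 4, with probability tending to $1$, the space $\mathbf 1+V^-$ is firm for $(K_0,K_1)$ and $\mathbf 1+(V^+)^\perp$ is firm for $(K_0,K_2)$.

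Couple the blocks by any isomorphism $\phi:W^+/W^-\to V^+/V^-$, setting

$$L=\{(w,v)\in W^+\oplus V^+:\ \phi(w+W^-)=v+V^-\},\qquad X^0=Y^0=(0,\mathbf 1).$$

Then $\dim L=(d_1+j)+(d_2-j)=m$. The space $L$ contains $0\oplus V^-$ and has projection $W^+$ on the first block. On the events above it therefore projects onto all of $\mathbb R^{K_1}$.

Choose $(w,v)\in L$ with $w$ positive on $K_0$ and zero on $K_1$, and change $v$ by a member of $V^-$ so that it too vanishes on $K_1$. Choose $x\in\mathbf 1+V^-$ positive on $K_0$ and zero on $K_1$. For small $\varepsilon>0$, the vector $(\varepsilon w,\,x+\varepsilon v)$ shows that $X^0+L$ is firm for $(K_0,K_1)$.

Finally, $L$ has projection $V^+$ on the second block and intersects $\mathbb R^{E_1}\oplus0$ in $W^-\oplus0$. Hence $L^\perp$ contains $0\oplus(V^+)^\perp$ and has projection $(W^-)^\perp$ on the first block. The same argument shows that $Y^0+L^\perp$ is firm for $(K_0,K_2)$. ∎

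**7. Example.** The matrix $a_{ij}=1/(i+j+1)$ has all its minors positive. It is generic, and when $K_1$ and $K_2$ are empty its solutions can be read off without a pivot. Now take a random form of size $(1,1)$. The reduced constraints are

$$x\ge0,\quad a_{01}(\pi)+x\,a_{11}(\pi)\ge0;\qquad\qquad y\ge0,\quad a_{10}(\pi)-a_{11}(\pi)\,y\ge0 .$$

Of the four combinations of reversals, one makes I inconsistent, one makes II inconsistent, and two give a solvable pair. Theorem 1 yields

$$\big|P_*-\tfrac12\big|\le2\,(1/m+1/n)^{1/2},$$

for this matrix just as for every other generic one.

The entries of $R$ do not, however, acquire independent signs. Let $p,q\ge2$, and condition on the values of $\pi$ outside the positions $1,2,m+1,m+2$. The four remaining variables are linear forms on the plane in $L$ where $x_{\pi(3)}=\dots=x_{\pi(m)}=0$, and so are four points of a projective line. The product $a_{11}(\pi)a_{12}(\pi)a_{21}(\pi)a_{22}(\pi)$ is negative exactly when the two row variables separate the two column variables. This happens for one of the three pairings. The product is therefore positive with probability exactly $2/3$ for every generic $A$, whereas independent symmetric entries would give $1/2$.
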